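# On the iteration count of a smoothing Newton method for a diagonal second-order cone complementarity problem

Claude

*Autonomous unpublished manuscript*

*Abstract.* Tang, He, Dong, Fang and Zhou tested their smoothing Newton method on the second-order cone complementarity problem with $M=\operatorname{diag}(1/n,\dots,1)$ and $q=-(1,\dots,1)$. The reported iteration counts rise with $n$, and we estimate this growth. Let $\mu_0\leqslant1/2$, let $\tau$ be scaled as in their experiment, let the initial residual be of order $\sqrt n$, and let the tolerance be $\varepsilon\leqslant1/n$. We prove that for large $n$ the method needs at least a constant multiple of $n^{5/4}$ iterations. If the line search parameters satisfy $\delta(2-\sigma)>3/2$, then $O(n^{5/4}+\log(1/\varepsilon))$ iterations suffice, so the exponent is exact. For the parameters of the experiment, our upper bound holds with every exponent above $7/5$. For $\sigma>1/2$, the exponent $5/4$ is exceeded from some starting points. We also obtain three-dimensional problems of fixed condition number on which the iteration count is exponential in the input length.

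*Keywords:* second-order cone complementarity problem, smoothing Newton method, iteration complexity, lower bound, line search

*MSC 2010:* 90C33, 90C60, 65K05

## 1. Introduction

Write a vector of $\mathbb R^n$ as $x=(x_1,\bar x)$, and let $\mathcal K=\{x\colon x_1\geqslant\|\bar x\|\}$ be the second-order cone. The linear second-order cone complementarity problem (SOCCP) asks for $(x,y)$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad x^{\mathrm T}y=0,\quad y=Mx+q. \tag{1.1}$$

Tang, He, Dong, Fang and Zhou [10] introduced the coercive smoothing function

$$\varphi(\mu,x,y)=(\cos\mu+\sin\mu)(x+y)-\sqrt{(\cos\mu-\sin\mu)^2(x-y)^2+4\mu^2\mathbf e}. \tag{1.2}$$

They combined it with a variant of the Qi-Sun-Zhou method [8]. For monotone problems they proved global convergence, and also local quadratic convergence under a nonsingularity assumption.

Their first test problem is

$$M=\operatorname{diag}(1/n,2/n,\dots,1),\qquad q=-(1,\dots,1). \tag{1.3}$$

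Its solution is $x^*=(n,n/2,\dots,1)$, $y^*=0$. Since $x^*$ lies well inside $\mathcal K$, the problem amounts to one diagonal linear system. Yet for $n=8,16,\dots,256$, Table 1 of [10] reports $6,8,9,11,15,21$ iterations, while the average counts for the random problems of Table 2 stay below ten up to $n=800$. How fast does the count for (1.3) grow, and why?

Complexity bounds are known for other smoothing methods. Hotta, Inaba and Yoshise [5] obtained a bound polynomial in $1/\varepsilon$ for monotone linear complementarity problems. Dai, Diao, Liu and Zhang [1] recently designed a path-following smoothing Newton method for symmetric cone programming that matches the short-step interior point bound. In the other direction, Dussault, Frappier and Gilbert [3] showed that the Harker-Pang method can need $n$ iterations on a standard test problem over the orthant. Their result rests on the many kinks of the minimum function, whereas $\mathcal K$ has rank two. We know of no published lower bound for the method of [10].

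In this paper we take $\mu_0\leqslant1/2$ and choose $\tau$ by the rule used for Table 1. For (1.3), with $n$ large, an initial residual of order $\sqrt n$ and a tolerance $\varepsilon\leqslant1/n$, we prove the following results.

(a) For all line search parameters $\sigma,\delta$ and all such starting points, at least $c_0n^{5/4}$ iterations are needed, where $c_0>0$ does not depend on $n$. During these iterations $\|x^k\|\leqslant\|x^*\|/10$.

(b) If $\delta(2-\sigma)>3/2$, then $O(n^{5/4}+\log(1/\varepsilon))$ iterations suffice. For the other parameters we obtain a larger exponent, which can be any number above $7/5$ when $\sigma=0.5$ and $\delta=0.8$.

(c) Some restriction in (b) is necessary, because certain starting points require order $n^{1+\sigma/2}$ iterations or more.

The growth comes from coerciveness itself. It keeps the iterates near a regularization path, and for (1.3) this path runs along the curved boundary of $\mathcal K$ and keeps turning. Each straight step then adds an error of fixed sign to the first component of $\varphi$. We prove this for a class of block diagonal problems, which also gives an exponential lower bound in dimension three.

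That curvature can force short steps is familiar from the Maratos effect [7] and from residual-based damping of Newton's method [2]. Measuring iteration counts by the curvature of a path goes back to [9]. Here these ideas have to be applied to the actual iterates, including a line search that always tries the full step first.

Section 2 collects properties of $\varphi$, and Section 3 recalls the algorithm. Section 4 contains the general complexity estimates. Problem (1.3) is treated in Section 5, and Section 6 concludes.

We use the Euclidean norm and write $\mathbf e=(1,0,\dots,0)$. The notation $a\lesssim b$ means $a\leqslant Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Implied constants may depend on the parameters $\mu_0,\tau_0,\sigma,\delta$ of the algorithm, but never on $n$, $k$ or $\varepsilon$.

## 2. Preliminaries and the smoothing function

We use the Jordan product $x\circ y=L_xy=(x^{\mathrm T}y,\,x_1\bar y+y_1\bar x)$ and its spectral calculus [4]. Throughout, we assume that

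$$M=\operatorname{diag}(d,B),\quad d\in\mathbb R,\qquad \|M\|\leqslant1,\qquad x^{\mathrm T}Mx\geqslant\nu\|x\|^2\ \text{ for all }x,$$

where $\nu\geqslant0$. The matrix $B$ need not be symmetric. For $0<\mu\leqslant1/2$ put $c=\cos\mu$, $s=\sin\mu$, and

$$\zeta=(x,y),\quad z=(\mu,\zeta),\quad R=Mx+q-y,\quad \Phi=(R,\varphi),\quad H=(\mu,\Phi).$$

Part (ii) of the next lemma is a quantitative form of the coerciveness results in [6] and [10].

**Lemma 2.1.** *The following estimates hold with absolute constants.*

(i) *$\|\varphi'_\mu\|\lesssim1+\|\zeta\|$. If $-\mu\leqslant\Delta\mu\leqslant0$, then the second derivative of $\alpha\mapsto\varphi(z+\alpha\Delta z)$ on $[0,1/2]$ is $O((1+\|\zeta\|+\|\Delta\zeta\|)^2/\mu)$.*

(ii) *$(\mu+\nu)\|\zeta-\zeta'\|\lesssim\|\Phi(\mu,\zeta)-\Phi(\mu,\zeta')\|$ for all $\zeta,\zeta'$.*

*Proof.* Let $w=(c-s)(x-y)$ and $G(w,\mu)=\sqrt{w^2+4\mu^2\mathbf e}$. The matrices $L_G$ and $L_w$ have common eigenvectors. Comparing their eigenvalues gives

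$$\|L_G^{-1}\|\leqslant1/(2\mu),\qquad\|G'_w\|=\|L_G^{-1}L_w\|\leqslant1,\qquad\|G'_\mu\|\leqslant2. \tag{2.1}$$

Along the line in (i), $L_GG''=L_ww''+(w')^2+4(\Delta\mu)^2\mathbf e-(G')^2$. This and (2.1) prove (i).

For (ii), let $(X,Y)=\zeta-\zeta'$, $N=\|(X,Y)\|$, and let $\Delta$ be the norm on the right-hand side. By (2.1), $(c+s)\|X+Y\|\leqslant(c-s)\|X-Y\|+\Delta$. Hence

$$4csN^2+4X^{\mathrm T}Y=(c+s)^2\|X+Y\|^2-(c-s)^2\|X-Y\|^2\leqslant4N\Delta .$$

Since $\|Y-MX\|\leqslant\Delta$, we get $csN^2+\nu\|X\|^2\leqslant2N\Delta$ and $N\leqslant2\|X\|+\Delta$. These imply (ii). $\square$

Next we write $\varphi$ in scalar terms. Put

$$v=x-y,\quad r=\|\bar v\|,\quad u=\bar v/r,\quad\lambda=(c-s)(v_1-r),\quad\Lambda=(c-s)(v_1+r).$$

Let $m(t,\mu)=(D-t)/2$, where $D=\sqrt{t^2+4\mu^2}$. With $m_1=m(\lambda,\mu)$ and $m_2=m(\Lambda,\mu)$, the spectral decomposition of $w$ gives

$$\varphi=2(sx+cy)-m_1(1,-u)-m_2(1,u). \tag{2.2}$$

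The function $m$ is positive and convex, $t=\mu^2/m-m$, and $m(t,\mu)=m(-t,\mu)-t$. Moreover,

$$\partial_tm=-m/D,\qquad\partial_\mu m=2\mu/D,\qquad m\asymp\mu^2/(t+\mu)\ \text{ for }t\geqslant0. \tag{2.3}$$

Along a curve $(t(\alpha),\mu(\alpha))$ with $\mu(\alpha)$ affine,

$$m''=t''\,\partial_tm+2(\mu t'-t\mu')^2/D^3. \tag{2.4}$$

Define

$$\beta=\frac{m_1+m_2}2,\quad\omega=\frac{m_1-m_2}{2r},\quad\xi=\frac{s+\omega}{c-\omega},\quad E=R+\frac{(I-M)\varphi}{2(c+s)}.$$

If $r=0$, we take $\omega=0$ and any unit vector $u$. Then $0\leqslant\omega\leqslant c-s$, $\xi\geqslant\mu$ and $\|E\|\leqslant2\|H\|$. By (2.2),

$$sx+cy=(\beta,-\omega\bar v)+\varphi/2,\qquad\omega r=\beta-m_2. \tag{2.5}$$

Expressing $x$ and $y$ through $v$ and $sx+cy$ in the definition of $R$, we obtain

$$(cM+sI)v=(I-M)(\beta,-\omega\bar v)+(c+s)(E-q). \tag{2.6}$$

With $\gamma(\xi)=-(B+\xi I)^{-1}\bar q$, the last $n-1$ rows read

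$$\bar v=(1+\xi)\big[\gamma(\xi)+(B+\xi I)^{-1}\bar E\big]. \tag{2.7}$$

Monotonicity of $B$ gives $\|(B+\xi I)^{-1}\|\leqslant1/\xi$. Also $\gamma(\xi')=\gamma(\xi)+(\xi-\xi')(B+\xi'I)^{-1}\gamma(\xi)$. Therefore

$$\|\gamma'\|\leqslant\frac{\|\gamma\|}{\xi},\qquad\|\gamma''\|\leqslant\frac{2\|\gamma\|}{\xi^2},\qquad\gamma(\xi')^{\mathrm T}\gamma(\xi)\geqslant\|\gamma(\xi)\|^2\ \text{ for }\xi'\leqslant\xi. \tag{2.8}$$

## 3. Description of the algorithm

The following is Algorithm 3.1 of [10], with the rule for $\tau$ used for Table 1. That table corresponds to $\mu_0=0.1$, $\tau_0=0.95$, $\sigma=0.5$, $\delta=0.8$ and $\zeta^0=(\mathbf e,0)$. We write $h_k=\|H(z^k)\|$.

**Algorithm 3.1.**

*Step 0:* Fix $\delta,\sigma,\tau_0\in(0,1)$, $\mu_0\in(0,1/2]$ and $z^0=(\mu_0,\zeta^0)$. Put $\tau=\tau_0/(1+h_0)$, $\sigma'=\sigma(1-2\mu_0\tau)$ and $k=0$.

*Step 1:* With $f_k=\mu_0\tau h_k\min\{1,h_k\}$, solve $H'(z^k)\Delta z^k=-H(z^k)+(f_k,0,0)$.

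*Step 2:* Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with $\|H(z^k+\alpha\Delta z^k)\|^2\leqslant(1-\sigma'\alpha)h_k^2$.

*Step 3:* Put $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$ and return to Step 1.

By [10, Remark 3.1 and Theorem 4.2], the sequence is well defined, $\mu_k>0$ and $h_k\to0$. Let $N(\varepsilon)$ be the first $k$ with $h_k\leqslant\varepsilon$, and put

$$\hat h(\mu)=\max\Big\{\frac{\mu}{\mu_0\tau},\sqrt{\frac{\mu}{\mu_0\tau}}\Big\},\qquad g_k=1-\frac{f_k}{\mu_k},\qquad g_*=\frac{\sigma(1-\tau_0)}2 .$$

**Lemma 3.1.** *For every $k$ the following results hold.*

(a) *$\mu_{k+1}=(1-g_k\alpha_k)\mu_k$ and $g_*\leqslant g_k<1$. Moreover,*

$$\mu_k\leqslant h_k\leqslant\hat h(\mu_k),\qquad f_k\leqslant\sqrt{\mu_k}\,h_k,\qquad 1-g_k\leqslant h_k/\hat h(\mu_k).$$

(b) *$\|\Delta\zeta^k\|\lesssim(h_k+\mu_k\|\zeta^k\|)/(\mu_k+\nu)$, with an absolute constant.*

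(c) *If the second derivative of $\varphi(z^k+\alpha\Delta z^k)$ is bounded by $\Gamma$ on $[0,\bar\alpha]\subset[0,1]$, then $\alpha_k\gtrsim\min\{\bar\alpha,h_k/\Gamma\}$.*

*Proof.* The first Newton equation gives the formula for $\mu_{k+1}$. We have $g_0\geqslant1-\tau_0\geqslant g_*$. Step 2 gives $f_{k+1}\leqslant(1-g_*\alpha_k)f_k$, so

$$1-g_{k+1}\leqslant(1-g_*\alpha_k)\frac{1-g_k}{1-g_k\alpha_k}.$$

The right-hand side is nonincreasing in $g_k$ and equals $1-g_*$ at $g_k=g_*$. Thus $g_k\geqslant g_*$ by induction. The rest of (a) follows from $f_k\leqslant\mu_k$, $f_k\leqslant h_k^2$ and $\mu_0\tau\hat h\min\{1,\hat h\}=\mu$.

Lemma 2.1(ii) gives $\|(\Phi'_\zeta)^{-1}\|\lesssim1/(\mu+\nu)$, and (b) follows from Lemma 2.1(i).

In (c), the norm of $H$ at the trial point is at most $(1-\alpha+\alpha\mu_0\tau)h_k+\Gamma\alpha^2$. Since $1-\mu_0\tau-\sigma'\geqslant(1-\sigma)/2$, every $\alpha\leqslant\bar\alpha$ with $\Gamma\alpha\leqslant(1-\sigma)h_k/2$ passes the test. $\square$

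By (a), the step lengths taken while $\mu_k$ lies in an interval $[\mu,C\mu]$ have sum $O(1+\log C)$. We use this repeatedly.

When $k$ is fixed we omit it. We write $r(\alpha)$, $\lambda(\alpha)$ and so on for values at $z+\alpha\Delta z$, and a dot denotes the derivative at $\alpha=0$. Thus $\dot\mu=-g\mu$, $\dot R=-R$, $\dot\varphi=-\varphi$ and $\dot E=O(h)$. If $r>0$, $\xi\leqslant1$ and $|\dot\xi|\lesssim\xi$, then (2.7) and (2.8) yield

$$\|\bar v-\gamma(\xi)\|+\|\dot{\bar v}-\dot\xi\gamma'(\xi)\|\lesssim\xi\|\gamma(\xi)\|+h/\xi. \tag{3.1}$$

Let $\dot v_\perp=\dot{\bar v}-\dot ru$. Since $r(\alpha)^2=(r+\alpha\dot r)^2+\alpha^2\|\dot v_\perp\|^2$, we have, when $\dot v_\perp\neq0$,

$$r(\alpha)-r-\alpha\dot r\geqslant\frac{\alpha^2\|\dot v_\perp\|^2}{2r(\alpha)},\qquad r''(\alpha)=\frac{r^2\|\dot v_\perp\|^2}{r(\alpha)^3}. \tag{3.2}$$

Finally, put $\psi_k=-\varphi_1(z^k)$ and $U_k=(0,0,(1,-u_k))$.

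## 4. Complexity analysis

Suppose that $\bar q\neq0$. The size and the turning rate of the curve $\gamma(2\mu)$ are

$$\rho(\mu)=\|\gamma(2\mu)\|,\qquad\kappa(\mu)=\mu\Big\|\frac{\mathrm d}{\mathrm d\mu}\frac{\gamma(2\mu)}{\rho(\mu)}\Big\|.$$

By (2.8), $\rho$ is nonincreasing, $\mu\rho(\mu)$ is nondecreasing and $\kappa\leqslant1$.

**Definition 4.1.** An interval $J=[\mu_-,\mu_+]\subset(0,\mu_0)$ is a *$(\kappa_0,\eta)$-bend* if all $\mu\in J$ satisfy

$$\kappa(\mu)\geqslant\kappa_0,\qquad\mu\leqslant\eta^2,\qquad d\leqslant\eta\mu,\qquad|q_1|+\hat h(\mu)\leqslant\eta\mu\rho(\mu).$$

In this section $J$ is such a bend, with $\kappa_0>0$. The number $\eta$ is sufficiently small in terms of $\kappa_0$ and the parameters. Implied constants may depend on $\kappa_0$ but not on $\eta$. Since $\hat h\geqslant\sqrt\mu$, we have $\mu\rho^2\geqslant\eta^{-2}$ and $\rho\geqslant1/\eta$ on $J$.

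For $\mu\in J$, define $\tilde\zeta(\mu)$ by $\tilde x=(\rho,\gamma(2\mu))$ and $\tilde y=(0,-2\mu\gamma(2\mu))$. At this point $R=(d\rho+q_1,0)$, $\lambda=-2(c-s)\mu\rho$, and (2.2) gives $\varphi=O(\mu^2\rho+\mu)$. Hence

$$\|\Phi(\mu,\tilde\zeta(\mu))\|\lesssim\eta\mu\rho(\mu). \tag{4.1}$$

We first show that the algorithm cannot jump over a bend on which $\rho$ grows enough.

**Lemma 4.2.** *Let $j$ be the first index with $\mu_j\leqslant\mu_+$. Then $\|\zeta^k\|\lesssim\rho(\mu_+)$ for $k\leqslant j$. There is an absolute constant $C_0$ such that $\mu_j>\mu$ whenever $\mu\in J$ and $\rho(\mu)>C_0\rho(\mu_+)$.*

*Proof.* All constants in this proof are absolute. Let $k<j$. Since $\hat h(\mu)/\mu$ is nonincreasing, $h_k\leqslant\mu_k\rho(\mu_+)$. By (4.1) and Lemma 2.1(i), $\|\Phi(\mu_k,\tilde\zeta(\mu_+))\|\lesssim\mu_k\rho(\mu_+)$. Lemmas 2.1(ii) and 3.1(b) now give $\|\zeta^k\|+\|\Delta\zeta^k\|\lesssim\rho(\mu_+)$, which proves the first assertion.

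If $\mu_j\leqslant\mu\in J$, then $\|\Phi(\mu,\zeta^j)\|\lesssim\hat h(\mu)+\mu(1+\|\zeta^j\|)$. Comparing $\zeta^j$ with $\tilde\zeta(\mu)$ by Lemma 2.1(ii), we get $\rho(\mu)\lesssim\eta\rho(\mu)+\rho(\mu_+)$. Hence $\rho(\mu)\leqslant C_0\rho(\mu_+)$. $\square$

The next lemma describes one iteration inside a bend.

**Lemma 4.3.** *Let $\mu=\mu_k\in J$ and $\rho=\rho(\mu)$. Then $\|\zeta^k\|\lesssim\rho$ and $\alpha_k\lesssim\sqrt\mu\leqslant\eta$. There is $A=A_k\asymp\rho$ such that, for $0\leqslant\alpha\leqslant\alpha_k/\delta$,*

$$H(z^k+\alpha\Delta z^k)=(1-\alpha)H(z^k)-\alpha^2AU_k+O\big(\eta(\alpha h_k+\alpha^2A)\big). \tag{4.2}$$

*Furthermore, $U_{k+1}-U_k=O(\alpha_k)$ and*

$$\alpha_kA\gtrsim h_k,\qquad\psi_{k+1}\geqslant(1-\alpha_k)\psi_k+\tfrac12\alpha_k^2A. \tag{4.3}$$

*Proof.* We begin with the Newton direction. By (4.1) and Lemmas 2.1 and 3.1,

$$\|\zeta-\tilde\zeta(\mu)\|\lesssim\eta\rho,\qquad\|\Delta\zeta\|\lesssim\rho.$$

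So $x_1$, $v_1$ and $r$ equal $\rho(1+O(\eta))$, and $u=\gamma(2\mu)/\rho+O(\eta)$. Both $y_1=dx_1+q_1-R_1$ and $\dot y_1$ are $O(\eta\mu\rho)$. By (2.3), so are $m_2$ and $\dot m_2$. The first row of (2.5) and its derivative give

$$\beta=\mu\rho(1+O(\eta)),\qquad\dot\beta=\dot\mu\rho+\mu\dot v_1+O(\eta\mu\rho).$$

From $m_1=2\beta-m_2$ and $\lambda=\mu^2/m_1-m_1$ we obtain

$$v_1-r=-2\mu\rho(1+O(\eta)),\qquad\dot v_1-\dot r=O(\mu\rho). \tag{4.4}$$

The relation $\omega r=\beta-m_2$ now yields $\omega=\mu(1+O(\eta))$ and $\dot\omega=\dot\mu+O(\eta\mu)$. Thus $\xi=2\mu(1+O(\eta))$ and $\dot\xi=2\dot\mu+O(\eta\mu)$. By (3.1) and (2.8), $\dot{\bar v}=2\dot\mu\gamma'(2\mu)+O(\eta\rho)$. Consequently,

$$\|\dot v_\perp\|=(g\kappa(\mu)+O(\eta))\rho\asymp\rho .$$

Put $A=\|\dot v_\perp\|^2/(2r)$.

Next we exclude long steps. For all $\alpha\in[0,1]$, (2.2) and $m_1\geqslant-\lambda$ give

$$\varphi_1(\alpha)\leqslant2(sx_1+cy_1)(\alpha)+\lambda(\alpha)\leqslant C\mu\rho-\alpha^2\rho/C,$$

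where the last inequality uses (3.2) and (4.4). An accepted step has $\varphi_1\geqslant-h\geqslant-\mu\rho$. Therefore $\alpha_k\lesssim\sqrt\mu$. In particular, $\alpha_k<1$, and the trial step $\alpha_k/\delta$ was rejected.

On $[0,\alpha_k/\delta]$, (3.2) and (4.4) give $u',u''=O(1)$ and

$$-\lambda\asymp\mu\rho,\qquad\lambda'=O(\eta\rho),\qquad\lambda''=-2A+O(\eta\rho).$$

The bound on $u'$ proves the assertion about $U_{k+1}$. Write $m_1=-\lambda+m(-\lambda,\mu)$. By (2.3) and (2.4), the functions $m(-\lambda,\mu)$ and $m_2$ and their first two derivatives are $O(\mu+1/(\mu\rho))=O(\eta\rho)$. Also $(sx+cy)''=O(\mu\rho)$. Hence (2.2) gives

$$\varphi''=-2A(1,-u_k)+O(\eta\rho).$$

The other components of $H$ are affine and $f_k\leqslant\eta h$, so (4.2) follows.

At $\alpha=\alpha_k/\delta$ the norm of (4.2) exceeds $(1-\sigma\alpha)h$. This gives $\alpha_kA\gtrsim h$. With this bound, the $\varphi_1$-component of (4.2) gives the second part of (4.3). $\square$

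**Theorem 4.4.** *Suppose that $\mu_j\in J$, $\mu\in J$ and $2\mu\leqslant\mu_j$. Let $k_1,\dots,k_2$ be the indices with $\mu<\mu_k\leqslant2\mu$. Their number $N$ satisfies*

$$\frac{\rho(\mu)}{\hat h(\mu)}\lesssim\frac{\rho(\mu)}{h_{k_1}}\lesssim N\lesssim\frac{\rho(\mu)}{h_{k_2}}.$$

*Proof.* Steps taken in $J$ have length $O(\eta)$. So by Lemma 3.1(a) such indices exist, and $\sum\alpha_k\asymp1$, with the sum over $k_1\leqslant k\leqslant k_2$. The upper bound follows from $\alpha_k\gtrsim h_k/\rho(\mu)$. Summing (4.3), we obtain

$$\rho(\mu)\sum\alpha_k^2\lesssim\psi_{k_2+1}-\psi_{k_1}+\sum\alpha_k\psi_k\lesssim h_{k_1}.$$

By the Cauchy-Schwarz inequality, $N\geqslant(\sum\alpha_k)^2/\sum\alpha_k^2\gtrsim\rho(\mu)/h_{k_1}$. Finally, $h_{k_1}\leqslant2\hat h(\mu)$. $\square$

To use the upper bound, we must show that the residual does not fall too quickly. Put

$$p_0=1-\delta(1-\sigma/2).$$

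**Theorem 4.5.** *Let $p_1\in(p_0,1)$, and let $\eta$ be sufficiently small also in terms of $p_1$. There is a constant $C_1$ such that*

$$h_{k+1}\geqslant(1-p_1\alpha_k)h_k \tag{4.5}$$

*whenever $\mu_j,\mu_k\in J$ and $\sum_{i=j}^{k-1}\alpha_i\geqslant C_1$.*

*Proof.* Put $S_k=-H(z^k)^{\mathrm T}U_k$ and $\chi_k=S_k/h_k\in[-\sqrt2,\sqrt2]$. Fix $k$ with $\mu_k\in J$, and let $\alpha=\alpha_k$ and $a=\alpha^2A$. By (4.2), (4.3) and $h_{k+1}\leqslant h$, we have $\alpha h\lesssim a\lesssim h$. Lemma 4.3 therefore gives $0\leqslant h-h_{k+1}\lesssim a$ and

$$h_{k+1}^2=(1-2\alpha)h^2+2a(S+a)+O(\eta ah), \tag{4.6}$$

$$S_{k+1}=S+2a+O(\eta a+\alpha h). \tag{4.7}$$

The same expansion as in (4.6), at the rejected step $\alpha/\delta$, gives

$$2a(S+a/\delta^2+C\eta h)\geqslant\delta(2-\sigma)\alpha h^2. \tag{4.8}$$

We choose a small constant $\theta>0$, and then take $\eta$ small compared with $\theta^2$.

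Suppose that $\chi_k\geqslant\theta/2$. Then (4.6) and $h_{k+1}\leqslant h$ imply $a\leqslant4\alpha h/\theta$. Inserting (4.8) into (4.6), we get

$$h_{k+1}^2\geqslant(1-2p_0\alpha-C\eta\theta^{-2}\alpha)h^2,$$

and (4.5) follows. It remains to show that $\chi_k\geqslant\theta/2$ holds permanently after steps of bounded total length.

If $\chi_k\leqslant\theta$, then $a\geqslant\delta\alpha h/(6\theta)$. This follows from (4.8) when $a\leqslant\delta^2\theta h$, and from $\alpha=O(\eta)$ otherwise. For small $\theta$ we then have $a\geqslant2\alpha h$ and, by (4.7), $S_{k+1}\geqslant S+a$. We distinguish three cases.

If $\chi_k\geqslant\theta$, then (4.7) gives $\chi_{k+1}\geqslant\theta-C\eta\geqslant\theta/2$.

If $|\chi_k|<\theta$, then

$$(\chi_{k+1}-\chi_k)h_{k+1}=S_{k+1}-S+\chi_k(h-h_{k+1})\geqslant a/2,$$

so $\chi_{k+1}\geqslant\chi_k+\alpha_k$. These two cases show that the conditions $\chi_k>-\theta$ and $\chi_k\geqslant\theta/2$ both persist. They also show that the steps with $-\theta<\chi_k<\theta/2$ have bounded total length.

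If $\chi_k\leqslant-\theta$, then (4.8) forces $a\geqslant\delta^2\theta h/2$. Such indices form an initial segment of $j,j+1,\dots$. On it, $Z_k=2h_k-S_k\asymp h_k$ satisfies $Z_{k+1}\leqslant Z_k-a$ and so decreases geometrically. Since $\alpha_k=\sqrt{a/A}\lesssim\sqrt{Z_k/\rho(\mu_j)}$ and $Z_j\lesssim\rho(\mu_j)$, these steps also have bounded total length. $\square$

As a first application, the lower bound can be exponential in dimension three.

**Corollary 4.6.** *Fix the parameters of Algorithm 3.1 and a sufficiently small rational $d_0>0$. Let $n=3$, $M=P^{-1}\operatorname{diag}(d_0,1,2)$, $q=-P(0,1,1)$ and $\zeta^0=(\mathbf e,0)$. Then $N(1/P)\gtrsim P^2$ for all large $P$. For $P=2^b$, the data and the tolerance have $O(b)$ bits, and the count is at least a constant multiple of $4^b$.*

*Proof.* Here $\gamma(2\mu)=P^2\big((1+2P\mu)^{-1},(2+2P\mu)^{-1}\big)$. Choose $L>2$, independent of $P$, with $\rho(2/P)>C_0\rho(L/P)$. On $J=[1/P,L/P]$, the function $\kappa$ is positive and depends only on $P\mu$. This determines $\kappa_0$ and then $\eta$.

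Since $h_0\asymp P$, we have $\hat h\asymp1$ and $\mu\rho\asymp P$ on $J$. So $J$ is a bend if $d_0\leqslant\eta$ and $P$ is large. Lemma 4.2 gives $\mu_j>2/P$, and Theorem 4.4 applies with $\mu=1/P$. The iterates it counts have $h_k\geqslant\mu_k>1/P$. $\square$

## 5. The diagonal test problem

From now on, $M$ and $q$ are given by (1.3). Thus $d=\nu=1/n$ and $\gamma_i(\xi)=(i/n+\xi)^{-1}$ for $2\leqslant i\leqslant n$.

**Assumption 5.1.** There is a constant $L\geqslant1$ with $\sqrt n/L\leqslant h_0\leqslant L\sqrt n$.

This holds for all starting points with $\|\zeta^0\|\leqslant\sqrt n/2$, including the one used in [10]. Implied constants may now depend on $L$.

**Theorem 5.1.** *Let Assumption 5.1 hold, let $n$ be sufficiently large, and let $0<\varepsilon\leqslant1/n$.*

(i) *There is a constant $c_0>0$ such that $N(\varepsilon)\geqslant c_0n^{5/4}$, and $\|x^k\|\leqslant\|x^*\|/10$ for all $k<c_0n^{5/4}$.*

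(ii) *For every fixed $p\in(p_0,1)$ with $p\geqslant1/4$, we have $N(\varepsilon)\lesssim n^{1+p}+\log(1/\varepsilon)$. One may take $p=1/4$ if $\delta(2-\sigma)>3/2$.*

(iii) *For a suitable $L$, there are starting points satisfying Assumption 5.1 for which $N(\varepsilon)\gtrsim n^{1+\sigma/2}$.*

### 5.1. The lower bound

Let $J=[K/n,1/K]$, where $K>\max\{6,1/\mu_0\}$ and $n\geqslant K^2$. On $J$,

$$\rho(\mu)\asymp\sqrt{n/\mu},\qquad\hat h(\mu)\asymp\max\{\sqrt n\,\mu,\ n^{1/4}\sqrt\mu\}. \tag{5.1}$$

The number $\kappa(\mu)^2$ is the variance of $t_i=2\mu/(i/n+2\mu)$ under the weights $\gamma_i(2\mu)^2/\rho^2$. Indices with $i/n\leqslant2\mu$ have $t_i\geqslant1/2$, and those with $4\mu\leqslant i/n\leqslant6\mu$ have $t_i\leqslant1/3$. The total weight of each group is bounded below by a positive absolute constant. Hence $\kappa\geqslant\kappa_0>0$, with $\kappa_0$ absolute. Moreover,

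$$\frac{1+\hat h(\mu)}{\mu\rho(\mu)}\lesssim(n\mu)^{-1/2}+\mu^{1/2}+n^{-1/4}\leqslant3K^{-1/2}.$$

So, for any given $\eta$, the interval $J$ is a $(\kappa_0,\eta)$-bend once $K$ is large.

*Proof of Theorem* 5.1(i). By Lemmas 4.2 and 4.3, all iterates with $\mu_k>K/n$ satisfy $\|x^k\|\lesssim n/\sqrt K$. Fix $K$ so large that this bound is below $\|x^*\|/10$. From here on, constants may depend on $K$.

By Lemma 4.2 and (5.1), the first index $j$ with $\mu_j\leqslant1/K$ has $\mu_j\asymp1$. Apply Theorem 4.4 with $\mu=K/n$, where $\rho\asymp n$ and $\hat h\asymp n^{-1/4}$. It gives at least $c_0n^{5/4}$ iterates with $h_k\geqslant\mu_k>K/n>\varepsilon$. $\square$

### 5.2. The upper bound

Fix $p_1\in(p_0,p)$, and choose $K$ so that Theorem 4.5 also applies. Below $J$, the iterates pass from the boundary of $\mathcal K$ into its interior. The next two lemmas control this passage. In them, $o(\cdot)$ refers to $n\to\infty$ and is uniform in $k$.

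Define

$$\Sigma(t)=\Big(\sum_{i=2}^n\Big(\frac{1+t}{i+t}\Big)^2\Big)^{1/2}.$$

Then $\Sigma'\gtrsim1$ on $[0,K]$, and $\Sigma(1/10)\leqslant1.1\sqrt{\pi^2/6-1}<0.9$.

**Lemma 5.2.** *Let $\mu=\mu_k\leqslant K/n$. Then $h=o(1)$, $\|\zeta\|\lesssim n$ and $\|\Delta\zeta\|\lesssim n(h+n\mu)$. Moreover, $\beta=O(1)$, $v_1\asymp r\asymp n$, both $\omega$ and $\xi$ are $O(1/n)$, and*

$$v_1-r\geqslant n\,\frac{1-\Sigma(n\mu)}{1+n\mu}-o(n). \tag{5.2}$$

*If $\lambda\geqslant0$, then $\Sigma(n\mu)\leqslant1+o(1)$.*

*Proof.* We have $h\leqslant\hat h(K/n)\lesssim n^{-1/4}$ and $\Phi(\mu,x^*,0)=O(n\mu)$. Lemmas 2.1(ii) and 3.1(b), with $\nu=1/n$, give the bounds on $\zeta$ and $\Delta\zeta$. Then $y_1=x_1/n-1-R_1=O(1)$, and $\beta=O(1)$ by (2.5). The first row of (2.6) gives

$$v_1=n\,\frac{1+\beta+o(1)}{1+n\mu}.$$

Since $\omega r\leqslant\beta$, the other rows show that $(cB+sI)\bar v$ is within distance $O(1)$ of $(1,\dots,1)$. So $(ci/n+s)v_i\geqslant1/2$ for some $i$ with $2\leqslant i=O(1)$. Hence $r\gtrsim n$, and $\omega,\xi=O(1/n)$.

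The ratio $(1+\xi)/(i/n+\xi)$ is nonincreasing in $\xi$, and $\xi\geqslant\mu$. Thus (2.7) gives $r\leqslant\|\gamma(\mu)\|+o(n)$. As $\|\gamma(\mu)\|=n\Sigma(n\mu)/(1+n\mu)$, this proves (5.2).

If $\lambda\geqslant0$, then $\beta\leqslant\mu$ and $\xi=\mu+O(n^{-2})$. In this case (5.2) is an equality up to $o(n)$, which gives the last assertion. $\square$

Put $T=T_k=1+n\max\{\lambda,0\}$ and $V=\min\{n,T^2\}$.

**Lemma 5.3.** *There are constants $c_1,c_2\in(0,1)$ such that the following results hold whenever $1/(10n)<\mu_k\leqslant K/n$. Here $\alpha^*=c_1V/n$.*

(a) *If $\lambda\geqslant0$ and $\alpha_k\leqslant\alpha^*$, then $T_{k+1}-T\gtrsim nV\alpha_k$.*

(b) *$\alpha_k\gtrsim h\min\{V/n,\ T/(nV)\}$.*

(c) *If $T\leqslant c_2\sqrt n$, then $\alpha_k\leqslant\delta$ and $\psi_{k+1}\geqslant(1-\alpha_k)\psi_k$.*

*Proof.* Here $\mu\asymp\xi\asymp|\dot\mu|\asymp1/n$ and $\|\Delta\zeta\|\lesssim n$. We differentiate (2.5) and the definition of $\xi$, using $\dot y_1=\dot x_1/n+R_1$. This gives

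$$\dot\beta=\dot\mu v_1+(1+n\mu)\dot v_1/n+o(1),\qquad r\dot\xi=r\dot\mu+\dot\beta-\omega\dot r+o(1). \tag{5.3}$$

In particular, $\dot\beta=O(1)$ and $\dot\xi=O(1/n)$.

Let $b$ be the mean of the numbers $1/(i+n\xi)$ under weights proportional to $\gamma_i(\xi)^2$. Then $0<b\leqslant1/(2+n\mu)$. The terms $i=2,3$ show that the variance of these numbers is $\gtrsim1$. So (3.1) yields

$$\dot r=-nbr\dot\xi+o(n),\qquad\|\dot v_\perp\|\gtrsim n^2|\dot\xi|-o(n). \tag{5.4}$$

Let $\ell=-\partial_tm(\lambda,\mu)$. By (2.3),

$$\ell\asymp T^{-2},\qquad2\dot\beta=-\ell\dot\lambda+o(1). \tag{5.5}$$

Also $\dot\lambda=\dot v_1-\dot r+O(1)$. Hence $|\dot\lambda|\lesssim V$.

Suppose that $\lambda\geqslant0$. Then $\omega\dot r=o(1)$, and (5.3) and (5.4) give

$$\frac{\dot\lambda}n=\dot\beta\Big(\frac1{1+n\mu}+b\Big)+|\dot\mu|\Big(\frac{v_1}{1+n\mu}-br\Big)+o(1).$$

The second term on the right is $\asymp1$ because $v_1\geqslant r$. By (5.5), $\dot\lambda\asymp(1/n+\ell)^{-1}\asymp V$.

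For either sign of $\lambda$, and for $\alpha$ up to a small constant, we have $r(\alpha)\asymp\Lambda(\alpha)\asymp n$, $u',u''=O(1)$ and $\lambda'',\Lambda''=O(n)$. Choose $c_1$ small. Then on $[0,\alpha^*]$ we have $|\lambda'|\lesssim V$, and $\lambda'\asymp V$ if $\lambda\geqslant0$. This proves (a).

On the same interval, $\sqrt{\lambda(\alpha)^2+4\mu(\alpha)^2}\gtrsim T/n$ and $|\partial_tm(\lambda(\alpha),\mu(\alpha))|\lesssim T^{-2}$. Hence $m_1,m_1'=O(1)$, and (2.2) and (2.4) give

$$\|\varphi''\|\lesssim1+\frac n{T^2}+\frac{nV^2}{T^3}\lesssim\frac nV+\frac{nV}T .$$

Now (b) follows from Lemma 3.1(c).

For (c), substitute the first equation of (5.3) into the second and use (5.4). We obtain

$$1\asymp(r+v_1)|\dot\mu|\lesssim n|\dot\xi|+|\dot\lambda|/n+o(1).$$

Here $|\dot\lambda|/n\lesssim c_2^2$. So for all small $c_2$ we have $\|\dot v_\perp\|\gtrsim n$, with a constant independent of $c_2$. By (3.2), for every $\alpha\in[0,1]$,

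$$\lambda+\alpha\dot\lambda-\lambda(\alpha)\gtrsim n\alpha^2 .$$

The corresponding Taylor remainders of $\Lambda$ and of $sx_1+cy_1$ are $O(n\alpha^2)$ and $O(\alpha^2)$. Also $\partial_tm(\Lambda,\mu)=O(n^{-4})$. Convexity of $m$, (2.2) and $\dot\varphi=-\varphi$ therefore give

$$-\varphi_1(\alpha)\geqslant(1-\alpha)\psi_k+(n\ell/C-C)\alpha^2\geqslant(1-\alpha)\psi_k+\alpha^2,$$

provided that $c_2$ is small. Since $h<1$, the step $\alpha=1$ is rejected, and (c) follows. $\square$

*Proof of Theorem* 5.1(ii). We divide the run into four stages.

*Stage* 1: $\mu_k>1/K$. By Lemmas 4.2 and 3.1(b), $\|\zeta^k\|+\|\Delta\zeta^k\|\lesssim\sqrt n$. Since $h_k\geqslant\mu_k\gtrsim1$, Lemmas 2.1(i) and 3.1(c) give $\alpha_k\gtrsim1/n$. This stage has $O(n)$ iterations.

*Stage* 2: $\mu_k\in J$. Let $k^*$ be the first index with $\mu_{k^*}<K/n$. By Theorem 4.5, there is an index $l\geqslant j$ with $\mu_l\asymp1$ such that (4.5) holds for $l\leqslant k<k^*$. We claim that

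$$X_k:=h_k/\mu_k^p\gtrsim1\quad\text{for }k\leqslant k^*. \tag{5.6}$$

For $k\leqslant l$ this follows from $h_k\geqslant\mu_k\asymp1$. Let $l\leqslant k<k^*$. On $J$ we have $\hat h(\mu)\gtrsim\mu^{1/4}\geqslant\mu^p$, so Lemma 3.1(a) gives $1-g_k\lesssim X_k$. If $X_k$ is below a suitable positive constant, then $pg_k\geqslant p_1$. In that case

$$(1-g_k\alpha_k)^p\leqslant1-pg_k\alpha_k\leqslant1-p_1\alpha_k,$$

and $X_{k+1}\geqslant X_k$. In every case $X_{k+1}\geqslant X_k/2$. This proves (5.6).

By (4.3), (5.1) and (5.6), $\alpha_k\gtrsim\mu_k^{p+1/2}/\sqrt n$. Summing over dyadic ranges of $\mu$, we find that this stage has $O(n^{1+p})$ iterations.

We also need a lower bound for $\psi_{k^*}$. Put $\Theta=\prod_{i=l}^{k^*-1}(1-\alpha_i)\leqslant\mu_{k^*}/\mu_l=o(1)$. From (4.3) and (4.5),

$$\psi_{k^*}\geqslant-\Theta h_l+(1-\Theta)h_{k^*}/C,\qquad h_{k^*}\geqslant\Theta^{p_1}h_l .$$

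Hence $\psi_{k^*}\gtrsim h_{k^*}\gtrsim n^{-p}$.

*Stage* 3: $1/(10n)<\mu_k<K/n$. Here $\sum\alpha_k=O(1)$ and $0\leqslant\log T_k\lesssim\log n$. Call a step *long* if $\alpha_k\geqslant c_3h_kV/n$, where $c_3>0$ is a small constant, and *short* otherwise. By Lemma 5.3(b), a short step has $T>1$, $\alpha_k\leqslant\alpha^*$ and $\alpha_k\gtrsim h_kT/(nV)$. By Lemma 5.3(a), it increases $\log T$ by at least a constant multiple of $h_k$.

First consider the iterations before $T_k$ exceeds $c_2\sqrt n$ for the first time in this stage. Lemma 5.3(c) gives $h_k\geqslant\psi_k\gtrsim\psi_{k^*}\gtrsim n^{-p}$. So there are $O(n^{1+p})$ long steps. The quantity $\log T$ can decrease only if $\alpha_k>\alpha^*=c_1T^2/n$, and then by at most $\log T\leqslant T^2\lesssim n\alpha_k$. Its total decrease is thus $O(n)$, and there are $O(n^{1+p})$ short steps.

Now let $T_k>c_2\sqrt n$. Then $\lambda>0$, $V\asymp n$ and $\alpha^*\asymp1$. A step with $\alpha_k\leqslant\alpha^*$ increases $T$. There are only $O(1)$ other steps, and each lowers $n\mu$ by at least a positive constant. Since $\Sigma(n\mu_k)\leqslant1+o(1)$, after such a step $1-\Sigma(n\mu_{k+1})\gtrsim1$, and (5.2) gives $\lambda\gtrsim n$.

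Therefore $T>c_2\sqrt n$ persists, and the total decrease of $\log T$ from now on is $O(\log n)$. Using only $h_k\geqslant\mu_k\gtrsim1/n$, we obtain $O(n)$ further long steps and $O(n\log n)$ further short ones.

*Stage* 4: $\mu_k\leqslant1/(10n)$. By Lemma 5.2, the quantities $\lambda$, $\Lambda$ and $r$ are $\asymp n$, and they remain so for $\alpha$ up to a small constant. On that interval, (2.2)–(2.4) give

$$\|\varphi''\|\lesssim\mu\|\Delta\zeta\|+\mu^2n\lesssim n\mu(h+n\mu).$$

Since $h\geqslant\mu$, Lemma 3.1(c) yields $\alpha_k\gtrsim\min\{1,1/(n^2\mu_k)\}$. Summing over dyadic ranges, we reach $\mu_k\leqslant n^{-2}$ in $O(n)$ iterations. After that, $\alpha_k\gtrsim1$ and $h_k$ decreases geometrically, so $O(\log(1/\varepsilon))$ more iterations suffice.

Adding the four bounds proves the estimate. Finally, $p_0<1/4$ is equivalent to $\delta(2-\sigma)>3/2$. $\square$

### 5.3. Dependence on the line search

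By Theorem 4.4, a small residual makes a bend more expensive. The trigonometric form of (1.2) lets us construct a starting point whose first step lands almost exactly on the smoothing path.

*Proof of Theorem* 5.1(iii). Let $\mu^\circ=\mu_0\tau_0$ and $\vartheta=\mu_0-\mu^\circ$. By Lemma 2.1(ii), $\Phi(\mu^\circ,\cdot)$ is a local diffeomorphism with closed range, so it has a zero $\zeta^\circ$. The same lemma and $y^\circ=Mx^\circ+q$ give $\|\zeta^\circ\|\asymp\sqrt n$.

Put $\phi(\mu,\zeta)=(c+s)(x+y)-(c-s)\sqrt{v^2}$. The function $G$ in (2.1) is positively homogeneous in $(w,\mu)$, so $G'_ww=G-\mu G'_\mu=\sqrt{w^2}+O(1)$. It follows that

$$\varphi=\phi+O(1),\qquad\varphi'_\zeta\zeta=\phi+O(1),\qquad\varphi'_\mu=\phi'_\mu+O(1). \tag{5.7}$$

We may write $\phi(\mu,\zeta^\circ)=\sin(\mu-\mu^\circ)W+\cos(\mu-\mu^\circ)W_0$. Here $W_0=O(1)$ by (5.7), and evaluation at $\mu=\pm\pi/4$ shows that $\|W\|\asymp\sqrt n$.

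Take $\zeta^0=t\zeta^\circ$ with $t=\tan\vartheta/\vartheta$. Then $h_0\asymp\sqrt n$, with constants depending only on $\mu_0$ and $\tau_0$, and $\Delta\mu_0=-\vartheta+O(n^{-1/2})$. The vector $\zeta^\circ-\zeta^0$ satisfies the Newton equation for $R$ exactly. By (5.7), its error in the Newton equation for $\varphi$ is

$$(\sin\vartheta-t\vartheta\cos\vartheta)W+O(1)=O(1).$$

Hence $\zeta^0+\Delta\zeta^0=\zeta^\circ+O(1)$. So the full step is accepted, and $h_1=O(1)$.

Let $J$ and $j\geqslant1$ be as in Section 5.1. Over the steps taken in $J$, Lemma 4.3 gives $\sum\alpha_i^2\lesssim\sum\alpha_i\sqrt{\mu_i}\lesssim1$. Thus $\sum_{i=j}^{k-1}\alpha_i\geqslant\log(1/\mu_k)-O(1)$ for $\mu_k\in J$. Since $\sigma'=\sigma-O(n^{-1/2})$, Step 2 yields $h_k\lesssim\mu_k^{\sigma/2}$ there. Theorem 4.4 with $\mu=K/n$ now gives $N(\varepsilon)\gtrsim n^{1+\sigma/2}$. $\square$

## 6. Conclusions

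Under the hypotheses of Theorem 5.1, the iteration count of the method of [10] on its first test problem eventually exceeds the dimension. It grows at least like $n^{5/4}$, and this exponent is exact when $\delta(2-\sigma)>3/2$. The exponent comes from the ratio of the size $n$ of the regularization path to the largest residual, of order $n^{-1/4}$, that the method allows when $\mu\asymp1/n$.

For $\sigma=0.5$ and $\delta=0.8$ we have only located the exponent in $[5/4,7/5]$. Its exact value for the starting point $(\mathbf e,0)$ remains open. Our estimates are asymptotic, and we do not claim that they fit the counts reported for $n\leqslant256$.
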